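\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mvS}{\textrm{mv-ATL}$^*_{\to}$}
\newcommand{\mvA}{\textrm{mv-ATL}$_{\to}$}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\noav}[1]{[\![#1]\!]}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Rs}{\mathbin{\mathsf{R}^{s}}}
\newcommand{\JI}{\mathcal{JI}}
\newcommand{\Hi}{\mathit{Hi}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\nm}{\mathrm{name}}
\newcommand{\sg}[1]{\lVert #1\rVert}

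\title{The Price of Changing Truth Values\\ in Logics of Strategic Ability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-valued alternating-time logic \mvS, formulas take values in a finite distributive lattice, and an implication operator compares those values. It is known that truth values cannot be merged if all implication formulas are to be kept unchanged. We ask what it costs to move from a lattice $L$ to a lattice $L'$ when the formula may be rewritten and the propositions re-encoded, while states and transitions stay fixed. We consider at least two agents with perfect information and perfect recall, measure formulas as trees, and count the duals of the until operators as primitive.

We show that translations of polynomial size exist exactly when $L$ or its dual is a homomorphic image of a sublattice of $L'$. Otherwise an exponential blow-up is unavoidable. For the fragment \mvA\ we determine the rate of growth: up to an overall polynomial factor, each level of nested implication multiplies the size by an explicit covering number $c(L,L')$. For translations into full classical ATL$^*$, the rate is the number of join-irreducible elements of $L$.
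\end{abstract}

\section{Introduction}

Alternating-time temporal logic ATL$^*$ and its fragment ATL~\cite{AHK} describe what groups of agents can enforce. Jamroga, Konikowska, Kurpiewski and Penczek~\cite{JKKP} introduced multi-valued versions of both, called \mvS\ and \mvA. These have an implication $\varphi\to\psi$, which is true if the value of $\varphi$ is at most that of $\psi$, and false otherwise.

Without implication, the choice of lattice hardly matters: the same formula is checked classically once for each join-irreducible truth value. With implication, this method fails. A lattice homomorphism that commutes with all formulas must be injective~\cite[Section~5.3]{JKKP}. The general algorithm of~\cite{JKKP} therefore computes the values of subformulas and writes them into the model.

\subsection{Rewriting the formula: Does it help?}

The impossibility result assumes that the formula is left as it is. If it may be rewritten, a model-independent translation always exists. Write $\varphi_j$ for a classical formula saying that the value of $\varphi$ is at least $j$. Then $\varphi\to\psi$ can be replaced by
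\begin{equation}\label{eq:naive}
\bigwedge_{j\text{ join-irreducible}}(\varphi_j\to\psi_j).
\end{equation}
If there are $k$ join-irreducible values, an implication nested inside $d$ others is copied $k^d$ times.

So the real issue is size. Is this copying necessary, given that ATL$^*$ has rich path formulas that might avoid it? Does it help to keep some of the truth values, or to replace a partially ordered domain by a long linear one? More generally, when can specifications over one lattice be rewritten concisely over another?

\subsection{Contribution and outline}

We associate a number $c(L,L')$ with every pair of nontrivial finite distributive lattices. It counts the copies of $L'$ needed to hold all the join-irreducible elements of $L$. Under the conventions of Section~\ref{sec:logic}, and with at least two agents, we obtain the following.
\begin{enumerate}
\item A formula $\varphi$ over $L$ with $d$ levels of implication has a translation over $L'$ of size $c(L,L')^d$ times a polynomial in $|\varphi|$.
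\item The factor $c(L,L')^d$ is necessary for translations into \mvA. The factor $k^d$ of~\eqref{eq:naive} is necessary even for translations into full classical ATL$^*$.
\item In both logics, polynomial translations exist if and only if $L$ or its dual is a homomorphic image of a sublattice of $L'$. Thus succinctness determines the lattice up to isomorphism and duality.
\end{enumerate}
These results concern the length of specifications. They do not conflict with the linear-time reduction of~\cite{JKKP}, which names and reuses intermediate results.

Section~\ref{sec:logic} recalls the logic and defines translations. Section~\ref{sec:lattices} introduces $c(L,L')$ and states the main theorem. The upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:model} constructs the model used for the lower bounds, which are proved in Section~\ref{sec:lower}.

\subsection{Related work}

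Reductions from multi-valued to classical model checking were developed for CTL$^*$~\cite{KP} and the $\mu$-calculus~\cite{GC,BG} before they were extended to strategic operators. Badia, Caicedo and Noguera~\cite{BCN} translate finitely-valued modal logics into classical modal logic in order to study frame definability.

Exponential succinctness gaps between temporal logics were proved by Wilke~\cite{Wilke} and by Adler and Immerman~\cite{AI}. Tabatabaei and Jamroga~\cite{TJ} prove one between two epistemic extensions of ATL. Schnoor~\cite{Schnoor} obtains arbitrarily complex succinctness relations by varying the modal operators. The closest work is that of Berkholz, Kuske and Schwarz~\cite{BKS}, who vary the Boolean connectives of two-valued modal logic. They find at most two succinctness classes, separated by the availability of bi-implication. Pfau~\cite{Pfau} continues this line for further frame classes and for CTL. We keep the connectives fixed and vary the lattice, which gives infinitely many classes. We know of no earlier succinctness comparison between lattices of truth values for these logics.

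Our proofs borrow three ideas. Tracing a pair of inputs down a formula is the method of Karchmer and Wigderson~\cite{KW}. That a monotone function can be prescribed freely on an antichain is familiar from slice functions~\cite{Wegener}. Realising a monotone operator by a game is standard in coalition logic~\cite{Pauly}.

\section{Multi-valued specifications of ability}\label{sec:logic}

All lattices in this paper are finite and distributive, and have at least two elements. We write $\JI(L)$ for the poset of join-irreducible elements of $L$. Each element of $L$ is the join of the members of $\JI(L)$ below it. Each $j\in\JI(L)$ is join-prime: if $j\le x\sqcup y$, then $j\le x$ or $j\le y$~\cite{DP}. The chain with $m$ elements is denoted by $\mathbf m$.

\subsection{Syntax}

The state and path formulas of \mvS\ over $L$ are given by
\begin{align*}
\varphi&::= a\mid \mathsf p\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\coop A\gamma\mid\noav A\gamma,\\
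\gamma&::=\varphi\mid\gamma\land\gamma\mid\gamma\lor\gamma\mid\X\gamma\mid\gamma\U\gamma\mid\gamma\W\gamma\mid\gamma\R\gamma\mid\gamma\Rs\gamma,
\end{align*}
where $a\in L$, $\mathsf p$ is a proposition, and $A$ is a set of agents. In \mvA, each strategic operator is followed by a single temporal operator applied to state formulas.

We have added to the syntax of~\cite{JKKP} the release operators, with the meanings
\[
\gamma_1\R\gamma_2\equiv\gamma_2\W(\gamma_1\land\gamma_2),\qquad
\gamma_1\Rs\gamma_2\equiv\gamma_2\U(\gamma_1\land\gamma_2).
\]
They are the De Morgan duals of $\U$ and $\W$. Allowing them only strengthens our lower bounds. Our upper bound need not introduce them when the target lattice is self-dual.

The \emph{size} $|\varphi|$ is the number of nodes in the syntax tree. The \emph{depth} of $\varphi$ is the nesting depth of $\to$. The \emph{children} of a state formula are the occurrences of its maximal proper state subformulas. Constants and propositions are called \emph{atoms}.

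\subsection{Semantics}

A model over $L$ is a finite concurrent game structure in which each proposition has a value in $L$ at each state. In every state the agents simultaneously choose available actions, and their choices determine the next state. Strategies have perfect information and perfect recall.

Conjunction and disjunction are interpreted by $\sqcap$ and $\sqcup$. The temporal operators have their usual definitions, with meets and joins in place of quantifiers over positions. Writing $\mathit{out}(s,\sigma)$ for the set of paths from $s$ that follow a joint strategy $\sigma$ of $A$, we have
\[
[\coop A\gamma](s)=\bigsqcup_{\sigma}\ \mathop{\sqcap}_{\rho\in\mathit{out}(s,\sigma)}[\gamma](\rho),\qquad
[\noav A\gamma](s)=\mathop{\sqcap}_{\sigma}\ \bigsqcup_{\rho\in\mathit{out}(s,\sigma)}[\gamma](\rho).
\]
Finally, $[\varphi\to\psi](s)$ is $\top$ if $[\varphi](s)\le[\psi](s)$, and $\bot$ otherwise.

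For $j\in\JI(L)$, let $[\varphi]_j=\{s:[\varphi](s)\ge j\}$. We use the reduction theorem in the following form, obtained by treating the children as propositions.

\begin{theorem}[{\cite[Section~5.1]{JKKP}}]\label{thm:levels}
Let $\varphi$ be neither an atom nor an implication. Then $[\varphi]_j$ is the classical truth set of $\varphi$ when each child $\beta$ is given the truth set $[\beta]_j$.
\end{theorem}

Over $\mathbf 2$, negation is expressed by $\varphi\to\bot$. Classical ATL$^*$ formulas and \mvS\ formulas over $\mathbf 2$ can therefore be converted into each other with linear overhead.

\subsection{Translations}

We allow propositions to be re-encoded in any way. A \emph{target formula} is a formula over $L'$ in which each atom is a function from valuations of the original propositions to $L'$. Every such atom has size~$1$. Target formulas are evaluated on models over $L$, with the same states and transitions.

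\begin{definition}[Translation]
A \emph{translation over $L'$} of a formula $\varphi$ over $L$ is a finite set $\Theta$ of target formulas whose values determine the value of $\varphi$. That is, any two pointed models that agree on the value of every $\theta\in\Theta$ agree on the value of $\varphi$. Its size is $\sum_{\theta\in\Theta}|\theta|$.
\end{definition}

The one-to-many reduction of~\cite{JKKP} for implication-free formulas is a translation over $\mathbf 2$ in this sense.

\section{Comparing domains of truth values}\label{sec:lattices}

From now on, $P=\JI(L)$, $P'=\JI(L')$, and $k=|P|$.

\begin{definition}[Covering number]
A set $J\subseteq P$ \emph{fits into $L'$} if there is a map $\iota:J\to P'$ of one of two kinds:
\begin{itemize}
\item \emph{upright}: for all $j,j'\in J$, if $\iota(j)\le\iota(j')$ then $j\le j'$;
\item \emph{reversed}: for all $j,j'\in J$, if $\iota(j)\ge\iota(j')$ then $j\le j'$.
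\end{itemize}
The number $c(L,L')$ is the least number of sets that fit into $L'$ and cover $P$.
\end{definition}

Both kinds of map are injective, and singletons always fit. Hence $c(L,L')\le k$ and $c(L,\mathbf 2)=k$. If $L'$ is self-dual then so is $P'$, and upright maps suffice.

\begin{proposition}\label{prop:HS}
We have $c(L,L')=1$ if and only if $L$ or its dual is a homomorphic image of a sublattice of $L'$.
\end{proposition}

\begin{proof}
The join-irreducible elements of the dual of $L$ form a poset isomorphic to the dual of $P$. So it suffices to show that an upright map $P\to P'$ exists exactly when $L$ is such an image.

Let $\iota$ be upright. The map $x\mapsto\{j:\iota(j)\le x\}$ is a homomorphism from $L'$ to the powerset of $P$. It sends $\bigsqcup\iota(I)$ to $I$ for every down-set $I$ of $P$. The down-sets form a sublattice isomorphic to $L$, and its preimage is the required sublattice of $L'$.

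Conversely, let $g$ map a sublattice $L''$ of $L'$ homomorphically onto $L$. For $j\in P$, let $a$ be the least element of $L''$ with $g(a)\ge j$, and $b$ the greatest with $g(b)\not\ge j$. Since $a\not\le b$, we can choose $\iota(j)\in P'$ below $a$ and not below $b$. For $x\in L''$ we then have $x\ge\iota(j)$ iff $g(x)\ge j$. Applying this to an $x$ with $g(x)=j'$ shows that $\iota(j)\le\iota(j')$ implies $j\le j'$.
\end{proof}

\begin{example}[Chains]
A set fits into $\mathbf m$ exactly when it is a chain with at most $m-1$ elements. Hence $c(\mathbf n,\mathbf m)=\lceil (n-1)/(m-1)\rceil$. Also, $c(\mathbf 2\times\mathbf 2,\mathbf m)=2$ for every $m\ge2$.
\end{example}

\begin{example}[Pollution readings]
The drone scenario of~\cite{JKKP} uses a nine-element lattice $L$ with six join-irreducible values, arranged in four layers:
\[
\bot_d\sqcap\bot_g\ <\ \bot_d,\bot_g\ <\ \top_d,\top_g\ <\ \top .
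\]
Here $c(L,\mathbf 2)=6$, $c(L,\mathbf 3)=3$, and $c(L,\mathbf m)=2$ for all $m\ge4$.
\end{example}

We can now state the main result.

\begin{theorem}[Cost of translation]\label{thm:main}
Let $c=c(L,L')$.
\begin{enumerate}
\item Every \mvS\ formula $\varphi$ over $L$ of depth $d$ has a translation over $L'$ of size at most $c^{d+1}|\varphi|^e$, where $e=O(1+\log k)$. If $\varphi$ is in \mvA, so is the translation.
\item Assume that $c\ge2$ and that there are at least two agents. For every $d\ge1$ there is an \mvA\ formula over $L$, of depth $d$ and size $O(kd)$, such that each of its translations over $L'$ has size at least
\begin{enumerate}
\item $c^d$, if the translation is in \mvA;
\item $c^d=k^d$, if the translation is in \mvS\ and $L'=\mathbf 2$;
\item $2^{\lfloor d/2\rfloor}$, if the translation is in \mvS\ and $L'$ is arbitrary.
\end{enumerate}
This formula has three propositions and no constants, and its only temporal operator is $\mathsf X$.
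\end{enumerate}
\end{theorem}

\begin{corollary}[Classification]
With at least two agents, the following are equivalent, both for \mvS\ and for \mvA:
\begin{enumerate}
\item formulas over $L$ have translations over $L'$ of polynomial size;
\item formulas $\varphi$ over $L$ have translations over $L'$ of size $2^{o(|\varphi|)}$;
\item $L$ or its dual is a homomorphic image of a sublattice of $L'$.
\end{enumerate}
Polynomial translations exist in both directions if and only if $L$ is isomorphic to $L'$ or to its dual.
\end{corollary}

\begin{proof}
The equivalence follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:HS}. If condition~3 holds in both directions then $|L|=|L'|$, so the sublattice is all of $L'$ and the homomorphism is bijective.
\end{proof}

\section{Translating implication formulas}\label{sec:upper}

The idea is to compute several thresholds with one target formula. At an implication we use $c$ copies of the longer side and $k$ copies of the shorter side. The latter contribute only a polynomial factor.

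\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Partition $P$ into sets $J_1,\dots,J_c$ that fit into $L'$ via $\iota_1,\dots,\iota_c$. For every state subformula $\alpha$ and every $u\le c$, we construct a \emph{copy} $\alpha^u$ such that, for all $j\in J_u$,
\[
[\alpha^u]_{\iota_u(j)}=
\begin{cases}
[\alpha]_j&\text{if $\iota_u$ is upright,}\\
\text{the complement of }[\alpha]_j&\text{if $\iota_u$ is reversed.}
\end{cases}
\]
Then $\{\varphi^1,\dots,\varphi^c\}$ is a translation.

\emph{Atoms.} Re-encode a value $a\in L$ as $\bigsqcup\{\iota_u(j):j\in J_u,\ j\le a\}$ in the upright case, and as $\bigsqcup\{\iota_u(j):j\in J_u,\ j\not\le a\}$ in the reversed case. The required property follows from join-primeness and the condition on $\iota_u$.

\emph{Operators other than implication.} Replace each child by its $u$th copy. In the reversed case, also replace each operator above the children by its De Morgan dual. This is correct by Theorem~\ref{thm:levels}.

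\emph{Implications.} Let $\alpha$ have sides $\beta$ and $\beta'$, in either order, with $|\beta|\ge|\beta'|$. It holds iff there is no $j\in P$ that is below the left value and not below the right value. Call $j$ \emph{critical} at a state if $\beta'$ meets its half of this condition. For $j\in J_u$, criticality is expressed by a two-valued formula $\kappa_j$, namely $\iota_u(j)\to\beta'^u$ or its negation.

For a fixed $u$, the requirement on $\beta$ takes one of two forms. Either $\beta^u\ge\iota_u(j)$ must hold for all critical $j\in J_u$, or $\beta^u\not\ge\iota_u(j)$ must hold for all of them. Let $\mu(h)$ be the greatest element of $L'$ that is not above $h\in P'$. The two forms are expressed by
\[
\Big(\bigvee_{j\in J_u}(\iota_u(j)\land\kappa_j)\Big)\to\beta^u
\qquad\text{and}\qquad
\beta^u\to\bigwedge_{j\in J_u}\big(\mu(\iota_u(j))\lor(\kappa_j\to\bot)\big).
\]
The conjunction of the appropriate formulas over all $u$ is two-valued and equivalent to $\alpha$. Each copy of $\alpha$ is this conjunction or its negation.

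\emph{Size.} Let $z(\alpha)$ be the largest size of a copy of $\alpha$. For implications, $z(\alpha)\le c\,z(\beta)+Ck\,z(\beta')$ with an absolute constant $C$. Choose an integer $e$ with $2^e\ge Ck+1$. Since $|\beta|\ge|\beta'|$,
\[
|\beta|^e+Ck|\beta'|^e\le(|\beta|+|\beta'|)^e .
\]
The other operators duplicate nothing. By induction, $z(\alpha)\le c^{d}|\alpha|^e$ for $\alpha$ of depth $d$.
\end{proof}

\section{A model that resists translation}\label{sec:model}

We construct a game whose states have many hidden coordinates. Information about one coordinate can be obtained only by applying a strategic operator to a suitable set of states, which depends on the preceding coordinate. To obtain the relevant information, this set must be an exact \emph{key}. A truth set that equals a key has no room left for other intermediate results.

Assume $c\ge2$, so that $k\ge2$. Put $\ell=k+2$ and $n=d\ell$. Congruences are modulo $\ell$. We use agents $1$ and $2$; any other agents have a single action. Let $a_i=1$ for odd $i$, and $a_i=2$ for even $i$.

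\subsection{The formulas}

Let $\varphi_0=\mathsf b$. For $1\le i\le n$, let $\varphi_i=\coop{a_i}\X\psi_i$, where
\[
\psi_i=\begin{cases}
\mathsf p\lor\varphi_{i-1}&\text{if }i\equiv1,\\
\mathsf r\to\varphi_{i-1}&\text{if }i\equiv0,\\
\varphi_{i-1}&\text{otherwise.}
\end{cases}
\]
The formula of Theorem~\ref{thm:main}(2) is $\varphi_n$. We call the indices $i$ \emph{stages}.

\subsection{States and keys}

A \emph{name} is a pair $(I,I')$ of subsets of $P$. Order the set $N$ of names by inclusion in the first component and reverse inclusion in the second. For $j\in P$, let
\[
\nu_{i,j}=\begin{cases}(P,P)&\text{if }i\equiv0,\\ ({\uparrow}j,{\downarrow}j)&\text{otherwise,}\end{cases}
\]
where the closures are taken in $P$.

The set $S$ of states consists of all tuples $(p,r,x_0,\dots,x_n)$ in which $p\in L$, $r\in P$, and each $x_i$ is an up-set of $N$. Define
\[
E_{i,\nu}=\{s\in S:\nu\in x_i(s)\},\qquad G_{i,j}=E_{i,\nu_{i,j}} .
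\]
Note that $E_{i,\nu}\subseteq E_{i,\nu'}$ iff $\nu\le\nu'$.

The propositions $\mathsf p$ and $\mathsf r$ have values $p$ and $r$. The proposition $\mathsf b$ is $\top$ on $E_{0,(P,P)}$ and $\bot$ elsewhere. Thus no atom of a target formula depends on $x_1,\dots,x_n$.

For $1\le i\le n$, the \emph{keys} of stage $i$ are the sets
\[
K_{i,j}=\begin{cases}
G_{i-1,j}\cup\{s:p(s)\ge j\}&\text{if }i\equiv1,\\
\{s:s\in G_{i-1,r(s)}\}&\text{if }i\equiv0,\\
G_{i-1,j}&\text{otherwise.}
\end{cases}
\]
If $i\equiv0$, neither $G_{i,j}$ nor $K_{i,j}$ depends on $j$. Let $\Omega=\{s:p(s)=\bot\}$. If $i\not\equiv0$, then
\begin{equation}\label{eq:order}
K_{i,j'}\subseteq K_{i,j}\iff j\le j'\iff G_{i,j'}\cap\Omega\subseteq G_{i,j}.
\end{equation}
For $Y\subseteq S$, define
\[
\nm_i(Y)=\big(\{j:K_{i,j}\subseteq Y\},\ \{j:Y\subseteq K_{i,j}\}\big).
\]
This is a monotone function of $Y$. By~\eqref{eq:order}, and because $j$ belongs to both components of $\nu_{i,j}$,
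\begin{equation}\label{eq:exact}
\nm_i(Y)=\nu_{i,j}\iff Y=K_{i,j}.
\end{equation}

Call $Y$ \emph{live at stage $i$} if $\bigcap_jK_{i,j}\subseteq Y\subseteq\bigcup_jK_{i,j}$. Let
\[
\Hi_i=\{s\in\Omega:x_i(s)=N\},\qquad \Lo_i=\{s\in\Omega:x_i(s)=\emptyset\}.
\]
A set that is live at stage $i$ contains $\Hi_{i-1}$ and is disjoint from $\Lo_{i-1}$.

\subsection{Transitions}

For $A\subseteq\{1,2\}$, write $F_A(Y)$ for the set of states from which $A$ can force the next state into $Y$. Write $\overline Y$ for $S\setminus Y$.

\begin{lemma}\label{lem:game}
The actions and transitions can be chosen so that:
\begin{enumerate}
\item $F_{\{a_i\}}(Y)=E_{i,\nm_i(Y)}$ whenever $Y$ is live at stage $i$;
\item every value $F_A(Y)$ not covered by item~1 is $\emptyset$, $S$, or the complement of some $E_{i,\nu}$;
\item $F_{\{1,2\}\setminus A}(Y)=\overline{F_A(\overline Y)}$ for all $A$ and $Y$.
\end{enumerate}
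\end{lemma}

\begin{proof}
For odd $i$, let $\mathcal I_i$ consist of the sets live at stage $i$, and put $F(Y)=E_{i,\nm_i(Y)}$ on $\mathcal I_i$. For even $i$, let $\mathcal I_i$ consist of the complements of the sets live at stage $i$, and put $F(Y)=S\setminus E_{i,\nm_i(\overline Y)}$ on $\mathcal I_i$. Each $\mathcal I_i$ is an interval of the powerset of $S$, on which $F$ is monotone.

Within $\Omega$, one extreme value of $x_{i-1}$ forces membership in every set of $\mathcal I_i$, and the other forces non-membership. The coordinates are independent, so sets from different intervals are incomparable. In particular, the intervals are disjoint.

For $Y$ outside all the intervals, put $F(Y)=S$ if $Y$ contains a member of some interval, and $F(Y)=\emptyset$ otherwise. A set outside the intervals cannot lie between two members of intervals. Hence $F$ is monotone. Moreover, $F(\emptyset)=\emptyset$ and $F(S)=S$.

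At a state $s$, agent~1 chooses a set $Y$ with $s\in F(Y)$. Agent~2 chooses a function $g$ that selects an element of each nonempty subset of $S$. The next state is $g(Y)$. By monotonicity, $F_{\{1\}}=F$ and $F_{\{2\}}(Y)=\overline{F(\overline Y)}$. Every state is a possible successor of every state, so $F_\emptyset$ and $F_{\{1,2\}}$ are dual and take only the values $\emptyset$ and $S$. All three items follow.
\end{proof}

By induction on $i$, using Theorem~\ref{thm:levels} and~\eqref{eq:exact}, we get $[\psi_i]_j=K_{i,j}$ and $[\varphi_i]_j=G_{i,j}$.

\subsection{Pairs and tests}

\begin{definition}
An \emph{$i$-pair} is a pair of states $(s,s')$ that differ only in $x_i$, with $x_i(s)\supsetneq x_i(s')$. A set \emph{separates} the pair if it contains $s$ and not $s'$. An \emph{$(i,j)$-test} is an $i$-pair with
\[
p=\bot,\qquad r=j,\qquad x_i(s)={\uparrow}\nu_{i,j},\qquad x_i(s')={\uparrow}\nu_{i,j}\setminus\{\nu_{i,j}\}.
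\]
Its remaining coordinates are arbitrary.
\end{definition}

Separation is directed, so the complement of a set $E_{i,\nu}$ separates no pair. Among all the sets $E_{i',\nu}$, only $G_{i,j}$ separates an $(i,j)$-test. The key $K_{i,j}$ separates every $(i-1,j)$-test. Lemma~\ref{lem:game} and~\eqref{eq:exact} now give the following.

\begin{lemma}\label{lem:lock}
If $F_A(Y)$ separates an $i$-pair, then $i\ge1$, $A=\{a_i\}$, and $Y$ is live at stage $i$. If the pair is an $(i,j)$-test, then $Y=K_{i,j}$.
\end{lemma}

Keys can be recognised by the pairs they separate.

\begin{lemma}\label{lem:recognise}
If $Z$ separates every $(i-1)$-pair in $\Omega$ that $K_{i,j}$ separates, then $Z$ agrees with $K_{i,j}$ on $\Omega$. If $i\not\equiv0,1$, the same holds with $S$ in place of $\Omega$.
\end{lemma}

\begin{proof}
A state in $K_{i,j}$ is the first member of such a pair, obtained by lowering $x_{i-1}$ to $\emptyset$. A state outside $K_{i,j}$ is the second member of one, obtained by raising $x_{i-1}$ to $N$.
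\end{proof}

\subsection{Tracing a pair through a formula}

The formula $\varphi_n$ has different values at the two states of an $(n,j)$-test. So every translation contains a formula $\theta$ with different values at those states. Fix such a $\theta$, and consider the tree of occurrences of its state subformulas. We call these occurrences \emph{nodes}, and the elements of $P'$ \emph{levels}. Two nodes are \emph{disjoint} if neither is contained in the other.

Give each node a sign. A child has the sign of its parent, except that the left side of an implication has the opposite sign. Let $\sg\alpha_h$ be $[\alpha]_h$ if $\alpha$ is positive, and its complement if $\alpha$ is negative. We say that $\alpha$ separates a pair \emph{at level $h$} if $\sg\alpha_h$ does. If no level is mentioned, we mean some level. Choose the sign of the root so that $\theta$ separates the $(n,j)$-test.

\begin{lemma}[Descent]\label{lem:descent}
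Let a non-atomic node $\alpha$ separate an $i$-pair $\pi$ at level $h$. Then at least one of the following holds.
\begin{enumerate}
\item Some child separates $\pi$, and does so at level $h$ unless $\alpha$ is an implication.
\item We have $i\ge1$, the node $\alpha$ is strategic, and there is a set $Y$ live at stage $i$ such that every $(i-1)$-pair separated by $Y$ is separated at level $h$ by some child. If $\pi$ is an $(i,j)$-test, then $Y=K_{i,j}$.
\end{enumerate}
\end{lemma}

In case~2 we say that $\alpha$ \emph{uses} $Y$ at level $h$.

\begin{proof}
For conjunction and disjunction, $\sg\alpha_h$ is the union or intersection of the corresponding sets of the children, so case~1 holds.

Let $\alpha=\beta\to\beta'$ be positive, and let $\pi=(s,s')$. Since $\alpha$ fails at $s'$, there is a level $h'$ with $s'\in[\beta]_{h'}\setminus[\beta']_{h'}$. If $s\in[\beta]_{h'}$, then $s\in[\beta']_{h'}$, and $\beta'$ separates $\pi$. Otherwise the negative node $\beta$ separates $\pi$. For negative $\alpha$, exchange $s$ and $s'$.

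Now let $\alpha$ be strategic, with children $\beta_1,\dots,\beta_m$, and put $Z_u=\sg{\beta_u}_h$. We claim that there are a coalition $A$ and a family $\mathcal Y$ of sets, containing $\sg\alpha_h$, with this property:
\begin{quote}
$(*)$ For any states $s,s'$, if a member of $\mathcal Y$ contains $s$ and not $s'$, then the same is true of some $Z_u$ or of $F_A(Y)$ for some $Y\in\mathcal Y$.
\end{quote}

First let $\alpha=\coop A\gamma$ be positive, or let $\alpha=\noav A\gamma$ be negative. Put $\lambda(s)=\{u:s\in Z_u\}$. By Theorem~\ref{thm:levels}, $\sg\alpha_h$ is the set of states from which $A$ can force the sequence of labels $\lambda$ into a certain set $\mathcal W$ of infinite words. Path formulas have no negation, so $\mathcal W$ is closed under enlarging letters.

For a finite word $v$, let $Y_v$ be the set of states from which $A$ can force $v$, followed by the sequence of labels, to belong to $\mathcal W$. Let $\mathcal Y$ consist of these sets. Since strategies have perfect recall, splitting off the first move gives
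\[
s\in Y_v\iff s\in F_A(Y_{v\lambda(s)}).
\]
Suppose that $Y_v$ contains $s$ and not $s'$, and that no $Z_u$ does. Then $\lambda(s)\subseteq\lambda(s')$, so $Y_{v\lambda(s)}\subseteq Y_{v\lambda(s')}$. It follows that $F_A(Y_{v\lambda(s)})$ contains $s$ and not $s'$. This proves $(*)$. For the other two combinations of sign and operator, complement all sets, exchange $s$ and $s'$, and apply Lemma~\ref{lem:game}(3).

Suppose case~1 fails. By $(*)$, some $F_A(Y)$ with $Y\in\mathcal Y$ separates $\pi$. By Lemma~\ref{lem:lock}, $A=\{a_i\}$ and $Y$ is live at stage $i$, with $Y=K_{i,j}$ if $\pi$ is an $(i,j)$-test. The agents alternate between stages, so the same lemma shows that no value of $F_A$ separates an $(i-1)$-pair. Applying $(*)$ to $Y$ yields case~2.
\end{proof}

Thus one strategic operator passes at most one stage, however complicated its path formula is.

\begin{lemma}\label{lem:down}
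Let $\alpha$ separate an $i$-pair, and let $0\le m<i$ with $m\equiv0$. There is a downward path from $\alpha$ to a node that separates a test of stage $m$. Every node on the path separates a pair of stage at most $i$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:descent} repeatedly. In case~1, keep the pair. In case~2 at a stage $i'>m+1$, continue with an $(i'-1)$-pair from $\Hi_{i'-1}\times\Lo_{i'-1}$, which the live set separates. A set live at stage $m+1$ agrees with $G_{m,j}$ on $\Omega$, so it separates the tests of stage $m$. The process cannot stop earlier, because atoms separate only $0$-pairs.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Each proof is an induction on blocks of $\ell$ stages. Throughout, $m=t\ell$ and $m'=m-\ell$. The bounds follow by taking $t=d$ and the node $\theta$.

\subsection{Translations into \mvA}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2a)]
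Suppose a strategic node $\alpha$ separates an $(i,j)$-test at level $h$. If $\alpha$ is a next-time formula with child $\beta$, then $\sg\alpha_h=F_A(\sg\beta_h)$ for some $A$. Lemma~\ref{lem:lock} gives $\sg\beta_h=K_{i,j}$.

Otherwise, $Y=\sg\alpha_h$ satisfies one of the usual unfolding equations
\[
Y=Z_2\cup(Z_1\cap F_A(Y)),\qquad Y=Z_2\cap(Z_1\cup F_A(Y)),
\]
where $Z_1,Z_2$ are the corresponding sets of the children. If $F_A(Y)$ separated the test, we would have $Y=K_{i,j}$. This is impossible, since $K_{i,j}$ does not depend on $x_i$. So a child separates the test. Consequently, a test of stage $i\ge1$ can be followed down to the first next-time node on some path, and the child of that node equals the key at some level.

We show that a node separating a test of stage $m$ has at least $c^t$ leaves. This is clear for $t=0$. For $t\ge1$, the node contains a node $\beta$ that equals the key of stage $m$ at some level. Hence $\beta$ separates an $(m-1,j)$-test for every $j\in P$. Follow each of these to a next-time node $\alpha_j$, whose child equals $K_{m-1,j}$ at a level $h_j$. Each $\alpha_j$ is the first next-time node on its path from $\beta$, so any two of them are equal or disjoint.

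Consider the elements $j$ that share one such node. If the node is positive, $h_j\le h_{j'}$ implies $K_{m-1,j'}\subseteq K_{m-1,j}$, and so $j\le j'$ by~\eqref{eq:order}. If it is negative, $h_j\ge h_{j'}$ implies the same. These elements therefore form a set that fits into $L'$.

It follows that there are at least $c$ pairwise disjoint nodes $\alpha_j$. By Lemma~\ref{lem:down} and induction, each has at least $c^{t-1}$ leaves.
\end{proof}

\subsection{Translations into classical ATL$^*$}

In ATL$^*$, a strategic node can have many children and can use several keys at once. We show that it cannot do so often without paying for the additional children.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2b)]
There is only one level, which we omit. Call a node \emph{$m$-active} if it separates a pair of stage at most $m$. Let $\Lambda_m(\alpha)$ be the set of leaves reachable from $\alpha$ along downward paths of $m$-active nodes. We show that
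\[
|\Lambda_m(\alpha)|\ge k^t\quad\text{whenever $\alpha$ separates a test of stage $m$.}
\]
For $t=0$, Lemma~\ref{lem:descent} lets us follow the test to a leaf.

Let $t\ge1$. After following the test downwards, we may assume that $\alpha$ uses the key of stage $m$. For each $j\in P$, construct a path $\Pi_j$ from $\alpha$ as follows. Move to a child that separates an $(m-1,j)$-test, and follow that test until a node uses $K_{m-1,j}$. Then move to a child that separates an $(m-2,j)$-test, and so on. Stop on reaching a node $\omega_j$ with a test of stage $m'$. All nodes of $\Pi_j$ are $m$-active.

For each of the $k$ stages $i=m'+2,\dots,m-1$, the path $\Pi_j$ has a node that uses $K_{i,j}=G_{i-1,j}$. These nodes are distinct. Call such a node \emph{assisted} if it has a child off $\Pi_j$ that separates some $(i-1)$-pair.

\emph{Case 1: for some $j$, all $k$ nodes are assisted.} The corresponding children are pairwise disjoint. By Lemma~\ref{lem:down}, each has an $m$-active path to a node that separates a test of stage $m'$. By induction, each contributes at least $k^{t-1}$ leaves to $\Lambda_m(\alpha)$.

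\emph{Case 2: every $\Pi_j$ has an unassisted node.} Let $i$ be its stage, which may depend on $j$, and let $\beta_j$ be its child on $\Pi_j$. This child separates every $(i-1)$-pair that $K_{i,j}$ separates. By Lemma~\ref{lem:recognise},
\[
\sg{\beta_j}=G_{i-1,j},\qquad\text{where } m'<i-1<m.
\]
So $\beta_j$ is not $m'$-active. Also, it separates no $(i',j')$-test with $j'\ne j$, so it does not lie on $\Pi_{j'}$.

Thus every leaf of $\Lambda_{m'}(\omega_j)$ lies below $\beta_j$, whereas no leaf of $\Lambda_{m'}(\omega_{j'})$ does. The $k$ sets $\Lambda_{m'}(\omega_j)$ are therefore pairwise disjoint subsets of $\Lambda_m(\alpha)$. By induction, each has at least $k^{t-1}$ elements.
\end{proof}

\subsection{Translations into full \mvS}

With several levels available, different levels might work on different stages at the same node. We show that this does not allow a single branch of the formula to pass two blocks.

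\begin{proof}[Proof of Theorem~\ref{thm:main}(2c)]
Let $t\ge2$, and let $\alpha$ separate a test of stage $m$. Call a node contained in $\alpha$ \emph{heavy} if it separates a pair of stage greater than $m-2\ell$. We show that there are two disjoint heavy nodes. By Lemma~\ref{lem:down}, each then contains a node separating a test of stage $m-2\ell$. Induction gives at least $2^{\lfloor t/2\rfloor}$ leaves.

Suppose instead that all heavy nodes lie on one branch. Then a node has at most one heavy child. We will deduce that $P$ fits into $L'$, contradicting $c\ge2$.

\smallskip\noindent\emph{Step 1: each $j\in P$ receives a level.}
After following the test downwards, we may assume that $\alpha$ uses the key of stage $m$. For each $j$, choose an $(m-1,j)$-test $\pi_j$ with $x_{m-2}=\emptyset$. The heavy child of $\alpha$ separates $\pi_j$. Follow $\pi_j$ down the branch until a node uses $K_{m-1,j}$, at a level $h_j$. Let $\beta_j$ be the heavy child of that node. By Lemma~\ref{lem:recognise},
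\begin{equation}\label{eq:clean}
\sg{\beta_j}_{h_j}=K_{m-1,j}=G_{m-2,j}.
\end{equation}
Every node strictly between $\alpha$ and $\beta_j$ separates $\pi_j$.

\smallskip\noindent\emph{Step 2: keys persist down to an implication.}
Call a node $\beta$ \emph{$j$-clean} if $\sg\beta_{h_j}$ agrees on $\Omega$ with $K_{i,j}$ for some $m'\le i<m$. Such a node is heavy and is not an atom. We claim that, unless it is an implication, it has a $j$-clean child.

Apply Lemma~\ref{lem:descent} at level $h_j$ to the $(i-1)$-pairs in $\Omega$ separated by $K_{i,j}$. If case~1 holds for all of them, then the heavy child $\beta'$ separates all of them at level $h_j$. By Lemma~\ref{lem:recognise}, it is $j$-clean.

Otherwise, $\beta$ uses a set that is live at stage $i-1$. Since $i-2>m-2\ell$, the heavy child $\beta'$ separates at level $h_j$ every $(i-2)$-pair in $\Hi_{i-2}\times\Lo_{i-2}$. Hence $\sg{\beta'}_{h_j}$ contains $\Hi_{i-2}$. Take an $(i-1,j)$-test with both states in $\Hi_{i-2}$. At level $h_j$, it is separated by $\beta$ and by no child. So $\beta$ uses $K_{i-1,j}$, and $\sg{\beta'}_{h_j}$ agrees with $K_{i-1,j}$ on $\Omega$.

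If $i>m'$, this shows that $\beta'$ is $j$-clean. If $i=m'$, then $K_{i,j}$ does not depend on $j$. The argument therefore applies, at the same level, to $(m'-1,j')$-tests for every $j'\in P$. Then $\sg{\beta'}_{h_j}$ agrees on $\Omega$ with all the sets $K_{m'-1,j'}=G_{m'-2,j'}$. As $k\ge2$, this contradicts~\eqref{eq:order}. The claim follows.

Consequently, there is a first implication $\delta_j$ on the branch at or below $\beta_j$, and all nodes from $\beta_j$ to $\delta_j$ are $j$-clean.

\smallskip\noindent\emph{Step 3: the implications coincide.}
An implication is two-valued, so $\sg{\delta_j}_h$ is the same at every level $h$. On $\Omega$, this set does not depend on $x_{m-1}$. Hence $\delta_j$ separates none of the tests $\pi_{j'}$. By Step~1, it lies at or below every $\beta_{j'}$. So all the $\delta_j$ are the same node $\delta$. No implication precedes $\delta$ on the path from any $\beta_j$, and therefore all the $\beta_j$ have the same sign.

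\smallskip\noindent\emph{Step 4: the levels reflect the order.}
Assume $h_j\le h_{j'}$ if that sign is positive, and $h_j\ge h_{j'}$ if it is negative. In both cases,~\eqref{eq:clean} gives
\begin{equation}\label{eq:inside}
\sg{\beta_j}_{h_{j'}}\subseteq G_{m-2,j}.
\end{equation}
Suppose $\beta_j$ lies strictly above $\beta_{j'}$. The level used in following $\pi_{j'}$ changes only at implications, so $\beta_j$ separates $\pi_{j'}$ at level $h_{j'}$. This contradicts~\eqref{eq:inside}, because $x_{m-2}=\emptyset$ in $\pi_{j'}$.

So $\beta_j$ lies on the path from $\beta_{j'}$ to $\delta$, and is $j'$-clean. By~\eqref{eq:inside}, we have $K_{i,j'}\cap\Omega\subseteq G_{m-2,j}$ for some $i$. The left side contains $\Hi_{i-1}$, which forces $i=m-1$. Now~\eqref{eq:order} gives $j\le j'$.

Thus $j\mapsto h_j$ is an upright or reversed map on all of $P$, which is the required contradiction.
\end{proof}

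\section{Conclusions}

Once formulas may be rewritten, any finite distributive lattice of truth values can be replaced by any other. For two or more agents with perfect information and perfect recall, we have determined when the replacement is concise: the old lattice, or its dual, must be a homomorphic image of a sublattice of the new one. In particular, adding a single value to a chain can shorten specifications exponentially, and no chain is a concise substitute for $\mathbf 2\times\mathbf 2$.

Some questions remain. For translations into full \mvS\ over a lattice other than $\mathbf 2$, with $c(L,L')\ge2$, our bounds only place the rate of growth between $\sqrt2$ and $c(L,L')$. The model of Section~\ref{sec:model} needs two agents, so it does not settle the corresponding questions for multi-valued CTL and CTL$^*$. Finally, Lemma~\ref{lem:descent} relies on perfect recall, and we do not know whether the lower bounds hold for \mvS\ with memoryless strategies.

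\end{document}
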